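# Medians on Symmetric Cones That Are Not Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kum, Lim and Yun introduced divergences $\Phi_t$, $0<t<1$, on symmetric cones, whose medians generalize Wasserstein barycenters of Gaussian measures. We determine how far this interpretation extends. An irreducible symmetric cone admits a nonconstant map into the quadratic Wasserstein space of a Hilbert space, taking weighted two-point $\Phi_t$-medians to barycenters, if and only if it has rank one, or $t=1/2$ and it is not the $27$-dimensional exceptional cone. On the exceptional cone $\sqrt{\Phi_{1/2}}$ is still a distance. However, the least distortion with which a small ball of radius $r$ embeds in Wasserstein space is $1+\Theta(r^2)$, unless its center is a multiple of the identity, in which case it is $1+O(r^3)$. We derive this from a criterion valid on every Riemannian manifold: the balls about a point embed with distortion $1+o(r^2)$ exactly when the curvature at that point is strongly nonnegative.

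## 1. Introduction

On positive definite matrices, fidelity gives the Wasserstein distance between centered Gaussian measures, and the associated least squares mean is their Wasserstein barycenter [1, 6]. Bhatia, Jain and Lim [5] replaced fidelity by the sandwiched quasi-relative entropies. Kum, Lim and Yun [9] carried the resulting divergences $\Phi_t$ and their medians over to symmetric cones. They call the two-point median at $t=1/2$ the Wasserstein barycenter in the cone, and they ask whether $\sqrt{\Phi_{1/2}}$ is a distance.

The strongest form of these statements would be that the points of every symmetric cone can be represented by probability measures, with $\sqrt{2\Phi_{1/2}}$ becoming the transport distance and medians becoming barycenters. We show that the triangle inequality always holds, but that this representation is impossible on the exceptional cone. It fails on every open subset, for arbitrary measures on a Hilbert space, and even if only two-point medians are to be preserved. We also find the order of the unavoidable distortion.

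Wasserstein space has nonnegative curvature, so negative curvature obstructs embeddings into it. This does not help here, because the cone has nonnegative sectional curvature too. The right condition turns out to be Thorpe's [15]: sectional curvature must be a sum of squares of alternating forms.

The closest earlier results are those of Bettiol and Mendes [4]. They prove that strongly positive curvature passes to the base of a smooth Riemannian submersion, and that the Cayley plane does not have it. These facts suggested our approach. In our setting there is no smooth submersion, and distances are preserved only approximately. We recover a substitute for O'Neill's tensor from the tree comparison of Lebedeva, Petrunin and Zolotov [10]. To pass from medians to distances we use an idea of Ohta [13] and Lytchak [11], that a map preserving geodesics induces a parallel seminorm.

The main theorems are stated in Section 2. Section 3 collects facts on Jordan algebras and establishes the distance property. Section 4 proves the Riemannian criterion, and Section 5 applies it to the exceptional cone. Medians are treated in Section 6, and Section 7 ends with a question.

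## 2. Problem setting

Let $V$ be a Euclidean Jordan algebra with identity $e$, quadratic representation $P$ and symmetric cone $\Omega$. For $0<t<1$ put

$$\Phi_t(a,b)=\operatorname{tr}((1-t)a+tb)-\operatorname{tr}\big(P(a^{\frac{1-t}{2t}})b\big)^t,\qquad d(a,b)=\sqrt{2\Phi_{1/2}(a,b)}.$$

For a positive probability vector $\omega=(w_1,\dots,w_m)$, the *median* $W_t(\omega;a_1,\dots,a_m)$ is the minimizer of $\sum_jw_j\Phi_t(a_j,\cdot)$. By [9, Theorem 5.1 and (5.2)], it is the unique $x\in\Omega$ with

$$\sum_jw_j\,\ell(x,a_j)=0,\qquad \ell(x,a):=P(x^{-1/2})\big(P(x^{1/2})a^{\frac{1-t}{t}}\big)^t-e. \tag{2.1}$$

The map $\ell$ is smooth and vanishes on the diagonal, and $\ell(x,\cdot)$ is a diffeomorphism of $\Omega$ onto $\Omega-e$.

Let $\mathcal P_2$ be the space of probability measures with finite second moment on a separable infinite-dimensional real Hilbert space $H$, with the quadratic Wasserstein distance $d_W$. It contains the Wasserstein space of every $\mathbb R^n$. A *barycenter* of $\mu_1,\dots,\mu_m$ is a minimizer of $\sum_jw_jd_W^2(\mu_j,\cdot)$.

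For an open set $U\subseteq\Omega$, we say that $f\colon U\to\mathcal P_2$ *preserves two-point $t$-medians* if the following holds. Whenever $0<s<1$ and the points $a$, $b$ and $x=W_t(1-s,s;a,b)$ lie in $U$, the measure $f(x)$ is a barycenter of $f(a),f(b)$ with weights $(1-s,s)$. No regularity of $f$ is assumed.

The *Albert algebra* is the algebra of $3\times3$ Hermitian octonion matrices. Its cone is the *exceptional cone*.

**Theorem 2.1.** *Let $V$ be simple and $0<t<1$. A nonconstant map $\Omega\to\mathcal P_2$ preserving two-point $t$-medians exists if and only if*

1. *$V$ has rank one, or*
2. *$t=1/2$ and $V$ is not the Albert algebra.*

*In these cases there is an injective map taking the $t$-medians of any number of points to barycenters. On a connected open subset of the exceptional cone, every map preserving two-point $\frac12$-medians is constant.*

For a metric space $(B,d)$, let $\operatorname{dis}B$ be the infimum of all $D\ge1$ for which some $f\colon B\to\mathcal P_2$ satisfies

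$$d(a,b)\le d_W(f(a),f(b))\le D\,d(a,b),\qquad a,b\in B.$$

Dilations of $H$ rescale $d_W$, so this is the usual bi-Lipschitz distortion. We write $B(x,r)$ for the open ball.

**Theorem 2.2.** *The function $d$ is a distance on every symmetric cone. If $V$ is simple and is not the Albert algebra, then $(\Omega,d)$ embeds isometrically in $\mathcal P_2$. If $V$ is the Albert algebra and $x\in\Omega\setminus\mathbb Re$, there are $C_1,C_2>0$, depending on $x$, such that*

$$1+C_1r^2\le\operatorname{dis}B(x,r)\le1+C_2r^2$$

*for all sufficiently small $r$. For $x\in\Omega\cap\mathbb Re$ one has $\operatorname{dis}B(x,r)=1+O(r^3)$.*

Now let $M$ be any smooth Riemannian manifold, not necessarily complete. For $p\in M$ and $X,Y\in T_pM$ put

$$k(X,Y)=\tfrac13\langle R(X,Y)Y,X\rangle,$$

with the sign that makes $k\ge0$ on a sphere. The curvature at $p$ is *strongly nonnegative* if $k$ is a finite sum of squares of alternating bilinear forms. Equivalently, the curvature operator becomes positive semidefinite after adding a $4$-form [4, 15].

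**Theorem 2.3.** *If the curvature at $p$ is strongly nonnegative, then $\operatorname{dis}B(p,r)=1+O(r^3)$ as $r\to0$. Otherwise $\operatorname{dis}B(p,r)=1+\Theta(r^2)$.*

## 3. Euclidean Jordan algebras and the fidelity distance

Our reference is [8]. We write $L(x)y=xy$ and $\langle x,y\rangle=\operatorname{tr}(xy)$, and $\operatorname{Tr}$ denotes the trace of an operator. For every $u\in V$, the operator $P(u)$ is self-adjoint and maps $\overline\Omega$ into itself. Its polarization satisfies $P(u,v)e=uv$. For $x,y\in\Omega$, the unique $u\in\Omega$ with $P(u)x=y$ is the geometric mean $x^{-1}\#y$. Two elements have a common Jordan frame exactly when their multiplication operators commute.

If $V$ is simple, a Jordan frame $\{c_i\}$ gives the Peirce decomposition $V=\bigoplus_i\mathbb Rc_i\oplus\bigoplus_{i<j}V_{ij}$. Each $V_{ij}$ is nonzero, and

$$\xi\eta=\tfrac12\langle\xi,\eta\rangle(c_i+c_j),\qquad \xi,\eta\in V_{ij}. \tag{3.1}$$

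Automorphisms act transitively on ordered Jordan frames.

Every simple Euclidean Jordan algebra except the Albert algebra embeds unitally in an algebra of real symmetric matrices. On a simple algebra, every associative symmetric bilinear form is a multiple of the trace form. Consequently, if a subalgebra $V'\ni e$ of $V$ has no Albert summand, there are unital homomorphisms $\pi_i$ from $V'$ to real symmetric matrices, one for each simple summand, such that

$$\operatorname{tr}x=\sum_i\kappa_i\operatorname{Tr}\pi_i(x),\qquad x\in V',\quad\kappa_i>0. \tag{3.2}$$

The Shirshov–Cohn theorem [12] states that a Jordan algebra generated by $e$ and two elements is special. Hence (3.2) applies to all such subalgebras.

For $x\in\Omega$, define a Euclidean norm on $V$ by $|\xi|_x^2=\langle x,\xi^2\rangle$. For $u,v\in\Omega$ put

$$\Delta_x(u,v)=|u-v|_x^2-d^2(P(u)x,P(v)x).$$

**Proposition 3.1.** *We have $\Delta_x(u,v)\ge\lambda_{\min}(x)\Delta_e(u,v)\ge0$. Moreover, $\Delta_x(u,v)=0$ if $u$ and $v$ have a common Jordan frame.*

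*Proof.* For $z=\sum_iz_ic_i\in\Omega$,

$$Q(u,v,z):=P(u)z+P(v)z^{-1}-2uv=\sum_iP\big(z_i^{1/2}u-z_i^{-1/2}v\big)c_i\in\overline\Omega. \tag{3.3}$$

Let $F(a,b)=\operatorname{tr}(P(a^{1/2})b)^{1/2}$, and write $b=P(w)a$ with $w\in\Omega$. The fundamental formula gives $P(a^{1/2})b=(P(a^{1/2})w)^2$, so $F(a,b)=\langle a,w\rangle$. Therefore

$$\langle a,z\rangle+\langle b,z^{-1}\rangle-2F(a,b)=\langle a,Q(e,w,z)\rangle\ge0,$$

with equality at $z=w$. This is the Jordan form of Alberti's variational formula [2]:

$$2F(a,b)=\min_{z\in\Omega}\big(\langle a,z\rangle+\langle b,z^{-1}\rangle\big). \tag{3.4}$$

It follows that

$$\Delta_x(u,v)=2F(P(u)x,P(v)x)-2\langle x,uv\rangle=\min_{z\in\Omega}\langle x,Q(u,v,z)\rangle. \tag{3.5}$$

The inequalities now follow from (3.3) and $x\ge\lambda_{\min}(x)e$. If $u,v$ have a common frame, then $Q(u,v,u^{-1}v)=0$. □

We identify $V$ with $T_x\Omega$ by sending $\xi$ to $2x\xi$, the initial velocity of $s\mapsto P(e+s\xi)x$. The norms $|\cdot|_x$ then define a Riemannian metric $g$. For matrices this is the Bures–Wasserstein metric [6, 14].

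**Corollary 3.2.** *The function $d$ is the Riemannian distance of $g$, and $\exp_x\xi=P(e+\xi)x$ whenever $e+\xi\in\Omega$.*

*Proof.* Symmetry follows from (3.4). Proposition 3.1 gives $d(x,P(u)x)=|u-e|_x$, which vanishes only for $u=e$. It also gives

$$d(P(u)x,P(v)x)\le|u-v|_x\le|u-e|_x+|v-e|_x,$$

which is the triangle inequality.

Since $x^{-1}\#y-e=\frac12L(x)^{-1}(y-x)+O(\|y-x\|^2)$ locally uniformly, a smooth curve has the same length for $d$ as for $g$. By the equality case of Proposition 3.1, each curve $s\mapsto P(e+s\xi)x$ is a constant-speed shortest path for $d$ while $e+s\xi\in\Omega$. Any two points are joined by such a curve. □

## 4. Distortion of small balls

This section proves Theorem 2.3. We use the classical expansion

$$d^2(\exp_pX,\exp_pY)=|X-Y|^2-k(X,Y)+O(r^3|X-Y|^2),\qquad|X|,|Y|\le r. \tag{4.1}$$

The remainder has this form because it is smooth, vanishes to second order on the diagonal, and vanishes to fifth order at the origin.

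Since $k(X,Y)=k(X,Y-X)=O(r^2|X-Y|^2)$, sending $\exp_pX$ to the Dirac mass at $X$ shows that $\operatorname{dis}B(p,r)\le1+O(r^2)$ in all cases. Theorem 2.3 therefore follows from Propositions 4.1 and 4.3 below.

**Proposition 4.1.** *If $k=\sum_{j=1}^N\omega_j^2$ with $\omega_j$ alternating, then $\operatorname{dis}B(p,r)=1+O(r^3)$.*

*Proof.* Identify $T_pM$ with $\mathbb R^n$, and write $\omega_j(X,Y)=\langle E_jX,Y\rangle$ with $E_j$ skew. Put $J_jX=X+\frac i2E_jX\in\mathbb C^n$, so that $\operatorname{Im}\langle J_jX,J_jY\rangle=\omega_j(X,Y)$. For a sufficiently small fixed $\tau>0$, there is a linear map $G$ with

$$|GX|^2+\tau\sum_j|J_jX|^2=|X|^2.$$

Let $\sigma_j(X)$ be the uniform measure on the circle $\{e^{i\theta}(\tau,\sqrt\tau J_jX)\}\subset\mathbb C^{n+1}$. A rotation-invariant coupling shows that the Wasserstein distance between two such measures equals the distance between their supports. With $w=\tau^2+\tau\langle J_jX,J_jY\rangle$, we get

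$$\begin{aligned}
d_W^2(\sigma_j(X),\sigma_j(Y))&=\tau|J_j(X-Y)|^2-2(|w|-\operatorname{Re}w)\\
&=\tau|J_j(X-Y)|^2-\omega_j(X,Y)^2(1+O(r^2)).
\end{aligned}$$

Send $\exp_pX$ to the product of the Dirac mass at $GX$ and the measures $\sigma_j(X)$. Squared Wasserstein distances add under products, so the squared distance between images is

$$|X-Y|^2-k(X,Y)+O(r^4|X-Y|^2).$$

Comparison with (4.1) finishes the proof. □

For the lower bound we need only one property of $\mathcal P_2$, the tree comparison of [10].

**Lemma 4.2.** *Let measures $\mu_a\in\mathcal P_2$ be indexed by the vertices of a finite tree. There are vectors $v(a)$ in a Hilbert space such that $|v(a)-v(b)|\ge d_W(\mu_a,\mu_b)$ for all $a,b$, with equality on edges.*

*Proof.* Choose an optimal coupling on each edge and apply the gluing lemma [16, Chapter 1] repeatedly. This produces random variables $v(a)$ with laws $\mu_a$, optimally coupled along edges. Regard them as elements of $L^2(\mathbb P;H)$. □

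**Proposition 4.3.** *If $\liminf_{r\to0}r^{-2}(\operatorname{dis}B(p,r)-1)=0$, then the curvature at $p$ is strongly nonnegative.*

*Proof.* Choose $r_n\to0$ and embeddings $f_n$ of $B(p,r_n)$ with distortions $D_n=1+o(r_n^2)$. Then choose $\varepsilon=\varepsilon_n=o(r_n)$ such that still $D_n=1+o(\varepsilon^2)$. All limits below are taken as $n\to\infty$, and we suppress the index $n$.

Let $T$ be the rational span of a basis $b_1,\dots,b_q$ of $T_pM$. Tangent vectors in this proof belong to $T$, and the parameter $s$ is rational.

Form a tree with root $o$ as follows. Join a vertex $[0,X]$ to $o$ for each $X\ne0$, and join a leaf $[X,Y]$ to $[0,X]$ for each $Y\ne0,X$. Adopt the conventions

$$[X,0]=[0,0]=o,\qquad[X,X]=[0,X].$$

The *position* of $a=[X,Y]$ is $\bar a=Y$. For each $X$, including $X=0$, the star $S_X=\{[X,Y]:Y\in T\}$ has one vertex at every position. Its center $[X,X]$ is adjacent to all its other vertices.

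Apply Lemma 4.2 to the measures $f_n(\exp_p\varepsilon\bar a)$ on finite subtrees, chosen so that each vertex is included for all large $n$. Define $\delta$ by

$$|v(a)-v(b)|^2=\varepsilon^2|\bar a-\bar b|^2+\varepsilon^4\big(\delta(a,b)-k(\bar a,\bar b)\big).$$

By (4.1),

$$\delta(a,a)=0,\qquad\delta(a,b)\ge-o(1),\qquad\delta(a,b)=o(1)\ \text{ on edges}. \tag{4.2}$$

Call a finite formal combination $\mu=\sum\mu_aa$ of vertices *balanced* if $\sum\mu_a=0$ and $\sum\mu_a\bar a=0$. For such $\mu$ put $m(\mu)=\varepsilon^{-2}\sum\mu_av(a)$. Expanding the squares gives, for balanced $\mu,\nu$,

$$2\langle m(\mu),m(\nu)\rangle=\sum_{a,b}\mu_a\nu_b\big(k(\bar a,\bar b)-\delta(a,b)\big). \tag{4.3}$$

*Step 1: a single star.* Fix $X$, write $(\xi)=[X,X+\xi]$, and put $\gamma(\xi,\eta)=\delta((\xi),(\eta))-k(\xi,\eta)$. Then

$$\gamma(\xi,\xi)=0,\qquad\gamma(\xi,0)=o(1),\qquad\gamma(\xi,\eta)\ge-k(\xi,\eta)-o(1).$$

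Every monomial of $k(X+\xi,X+\eta)-k(\xi,\eta)$ has degree at most one in $\xi$ or in $\eta$. For balanced combinations on $S_X$, the right side of (4.3) therefore equals $-\sum\mu_{(\xi)}\nu_{(\eta)}\gamma(\xi,\eta)$.

For $s>0$ let $\mu^\xi=s\cdot(\xi)+(-s\xi)-(1+s)\cdot(0)$, which is balanced. Since $k(\xi,-s\xi)=0$,

$$|m(\mu^\xi)|^2=-s\gamma(\xi,-s\xi)+o(1)\le o(1).$$

Thus $\langle m(\mu^\xi),m(\mu^\eta)\rangle\to0$, that is,

$$s^2\gamma(\xi,\eta)+s\gamma(\xi,-s\eta)+s\gamma(-s\xi,\eta)+\gamma(-s\xi,-s\eta)\to0. \tag{4.4}$$

The lower bounds on the last three terms give $\limsup\gamma(\xi,\eta)\le(2s+s^2)k(\xi,\eta)$. As $s>0$ is arbitrary, $\limsup\gamma\le0$ for every pair. Now (4.4) forces $\gamma\to0$. We have proved

$$\delta([X,Y],[X,Z])\to k(Y-X,Z-X), \tag{4.5}$$

$$m(\mu)\to0\quad\text{for every balanced $\mu$ supported on one star}. \tag{4.6}$$

*Step 2: the difference of two lifts.* Put

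$$A(X,Y)=m([X,Y]-[0,Y]).$$

For $Y=\sum Y_jb_j$, the combination $[X,Y]-\sum Y_j[X,b_j]+(\sum Y_j-1)o$ is balanced and lies on $S_X$. Applying (4.6) to it and to its counterpart on $S_0$ gives

$$A(X,Y)=\sum_jY_jA(X,b_j)+o(1). \tag{4.7}$$

Moreover, $A(X,Y)$ is bounded as $n\to\infty$. To see this, let $\mu=[0,Y]+[X,2X-Y]-2[X,X]$. By (4.6), $A(X,Y)=-m(\mu)+o(1)$. By (4.3),

$$|m(\mu)|^2=O(1)-\delta([0,Y],[X,2X-Y])+2\delta([0,Y],[0,X])+2\delta([X,2X-Y],[X,X]),$$

and this is bounded above by (4.2) and (4.5).

*Step 3: the norm of $A$.* Let $\mu=[X,sY]-s[X,Y]+(s-1)o$. Then $\langle m(\mu),A(X,Z)\rangle\to0$ by (4.6) and Step 2. Hence (4.3) and (4.5) give

$$\sum_a\mu_a\delta(a,[0,Z])=\sum_a\mu_a\delta(a,[X,Z])+o(1)=(s^2-s)k(Y,Z-X)+o(1).$$

By (4.2), the left side is at least $-s\,\delta([X,Y],[0,Z])-o(1)$. Thus

$$s\,\delta([X,Y],[0,Z])\ge(s-s^2)k(Y,Z-X)-o(1).$$

Divide by $s$, let $n\to\infty$, and then let $s\to0$ from each side. We obtain

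$$\delta([X,Y],[0,Z])\to k(Y,Z-X). \tag{4.8}$$

In particular,

$$|A(X,Y)|^2=\delta([X,Y],[0,Y])\to k(X,Y). \tag{4.9}$$

*Step 4: antisymmetry.* By (4.3), followed by (4.2) and (4.8),

$$\begin{aligned}
2\langle A(X,Y),A(Y,Z)\rangle&=-\delta([X,Y],[Y,Z])+\delta([X,Y],[0,Z])\\
&\qquad+\delta([Y,Z],[0,Y])-\delta([0,Y],[0,Z])\\
&\le k(Y,Z-X)-k(Y,Z)+o(1).
\end{aligned}$$

Take $Z=sX$ and use (4.7):

$$2s\langle A(X,Y),A(Y,X)\rangle\le(1-2s)k(X,Y)+o(1).$$

Since $s$ can be arbitrarily large, $\limsup\langle A(X,Y),A(Y,X)\rangle\le-k(X,Y)$. Together with (4.9), this gives $A(X,Y)+A(Y,X)\to0$.

Combining antisymmetry with (4.7), we find

$$A(X,Y)=\sum_{i<j}(X_iY_j-X_jY_i)A(b_i,b_j)+o(1).$$

Along a subsequence, the Gram matrices of the vectors $A(b_i,b_j)$ converge to a positive semidefinite matrix. By (4.9), $k(X,Y)$ is a positive semidefinite quadratic form in the quantities $X_iY_j-X_jY_i$. This holds on $T$, and by continuity on $T_pM$. Diagonalizing the form expresses $k$ as a sum of squares of alternating forms. □

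## 5. The exceptional cone

Write $k_x$ for the form $k$ of the metric $g$ at $x\in\Omega$. By Corollary 3.2 and (4.1),

$$k_x(\xi,\eta)=\lim_{\varepsilon\to0}\varepsilon^{-4}\Delta_x(e+\varepsilon\xi,e+\varepsilon\eta).$$

Proposition 3.1 therefore gives

$$k_x\ge\lambda_{\min}(x)k_e\ge0,\qquad k_x(\xi,\xi^2)=0. \tag{5.1}$$

The curvature of the real matrix cone was computed by Takatsu [14]. We need the following special case for Hermitian matrices. Products of capital letters in this lemma are matrix products.

**Lemma 5.1.** *Let $A,X,Y$ be complex Hermitian matrices with $A>0$, and suppose that $A$ commutes with $C=(XY-YX)/(2i)$. Then $k_A(X,Y)=\operatorname{Tr}(AC^2)$.*

*Proof.* By (3.5), $\Delta_A(I+\varepsilon X,I+\varepsilon Y)=2(\|N\|_1-\operatorname{Re}\operatorname{Tr}N)$, where $\|\cdot\|_1$ is the trace norm and

$$N=A^{1/2}(I+\varepsilon X)(I+\varepsilon Y)A^{1/2}=B+i\varepsilon^2AC,\qquad B=B^*=A+O(\varepsilon).$$

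On pairs of Hermitian matrices near $(A,0)$, the function $\psi(B,S)=\|B+iS\|_1-\operatorname{Tr}B$ is smooth, is even in $S$, and vanishes at $S=0$. Therefore

$$\psi(B,\varepsilon^2AC)=\psi(A,\varepsilon^2AC)+O(\varepsilon^5)=\operatorname{Tr}A\big((I+\varepsilon^4C^2)^{1/2}-I\big)+O(\varepsilon^5).$$

The claim follows. □

For the rest of this section $V$ is the Albert algebra. It has rank three, and $\dim V_{ij}=8$.

**Lemma 5.2.** *For all $\xi,\eta\in V$, we have $k_e(\xi,\eta)=\frac13\|[L(\xi),L(\eta)]\|_{\mathrm{HS}}^2$.*

*Proof.* Apply (3.2) and Lemma 5.1 to the subalgebra generated by $e,\xi,\eta$. This gives

$$k_e(\xi,\eta)=\langle\xi^2,\eta^2\rangle-\langle\xi\eta,\xi\eta\rangle=-\langle D\xi,\eta\rangle,\qquad D=[L(\xi),L(\eta)].$$

The Peirce decomposition shows that $\operatorname{Tr}L(a)^2=3\operatorname{tr}a^2+2(\operatorname{tr}a)^2$. The operator $D$ is a skew derivation, so $[D,L(\xi)]=L(D\xi)$ and $\operatorname{tr}D\xi=0$. Hence

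$$-\|D\|_{\mathrm{HS}}^2=\operatorname{Tr}\big(D[L(\xi),L(\eta)]\big)=\operatorname{Tr}\big(L(D\xi)L(\eta)\big)=3\langle D\xi,\eta\rangle.\qquad\square$$

The next lemma is a form of triality.

**Lemma 5.3.** *Let $E$ be a derivation of $V$, and let $c_1,c_2,c_3$ be a Jordan frame. The compressions $E_{ij}$ of $E$ to $V_{12}$, $V_{13}$ and $V_{23}$ have the same Hilbert–Schmidt norm.*

*Proof.* Average the conjugates of $E$ by the four automorphisms $P(c_1\pm c_2\pm c_3)$. The result is a derivation with the same compressions, which preserves each $V_{ij}$ and the algebra $\bigoplus_i\mathbb Rc_i$. That algebra has no nonzero derivations. So we may assume that $E$ lies in the Lie algebra $\mathfrak d$ of derivations annihilating the frame.

It is classical that $\mathfrak d\cong\mathfrak{so}(8)$ [7], a compact simple Lie algebra. Each invariant quadratic form $E\mapsto-\operatorname{Tr}E_{ij}^2$ is therefore a multiple of the Killing form of $\mathfrak d$. Automorphisms of $V$ that permute the frame normalize $\mathfrak d$, preserve its Killing form, and permute the $V_{ij}$ transitively. Hence the three multiples are equal. □

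**Theorem 5.4.** *The metric $g$ on the exceptional cone has strongly nonnegative curvature at $x$ if and only if $x\in\mathbb Re$.*

*Proof.* If $x=\lambda e$, then $k_x=\lambda k_e$ is a sum of squares of alternating forms by Lemma 5.2.

Conversely, suppose that $k_x(\xi,\eta)=\sum_l\langle E^l\xi,\eta\rangle^2$ with skew operators $E^l$. By (5.1), each $E=E^l$ satisfies $\langle E\xi,\xi^2\rangle=0$ for all $\xi$. Differentiating in the direction $\eta$ gives

$$\langle E\eta,\xi^2\rangle+2\langle E\xi,\xi\eta\rangle=0.$$

Thus $E(\xi^2)=2\xi(E\xi)$, and every $E^l$ is a derivation.

Write $x=\sum_i\lambda_ic_i$. Choose an orthogonal basis $\xi_1,\dots,\xi_8$ of $V_{ij}$ with $\langle\xi_a,\xi_a\rangle=2$. For $a\ne b$, formula (3.1) shows that $c_1,c_2,c_3,\xi_a,\xi_b$ span a subalgebra isomorphic to $\operatorname{Herm}(2,\mathbb C)\oplus\mathbb R$. The isomorphism preserves traces and sends $\xi_a,\xi_b$ to the Pauli matrices $\sigma_1,\sigma_2$. Lemma 5.1, with $C=\sigma_3\oplus0$, gives $k_x(\xi_a,\xi_b)=\lambda_i+\lambda_j$. Summing over $a$ and $b$, we obtain

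$$56(\lambda_i+\lambda_j)=4\sum_l\|E^l_{ij}\|_{\mathrm{HS}}^2.$$

By Lemma 5.3, the right side does not depend on the pair $i<j$. Hence $\lambda_1=\lambda_2=\lambda_3$. □

*Proof of Theorem 2.2.* The distance property is Corollary 3.2. The assertions about the Albert algebra follow from Theorems 2.3 and 5.4.

For any other simple algebra, (3.2) gives a unital embedding $\pi$ in real symmetric matrices with $\operatorname{tr}=\kappa\operatorname{Tr}\circ\pi$. Centered Gaussian measures with covariances $A,B$ have squared Wasserstein distance $\operatorname{Tr}\big(A+B-2(A^{1/2}BA^{1/2})^{1/2}\big)$; see [6]. Therefore

$$x\mapsto\mathcal N(0,\kappa\pi(x)) \tag{5.2}$$

is isometric. □

## 6. Medians

Let $V$ be simple and $0<t<1$. Suppose that $f\colon U\to\mathcal P_2$ preserves two-point $t$-medians, and put $\rho(a,b)=d_W(f(a),f(b))$.

**Lemma 6.1.** *There are positive semidefinite quadratic forms $h_x$ on $V$, depending smoothly on $x\in U$, such that*

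$$\rho^2(x,a)=h_x(\ell(x,a)),\qquad x,a\in U. \tag{6.1}$$

*Proof.* Since $\mathcal P_2$ is a geodesic space, a barycenter of two measures with weights $(1-s,s)$ divides their distance in the ratio $s:(1-s)$.

Let $a_x(\xi)$ be the point with $\ell(x,a_x(\xi))=\xi$. If $s,s'>0$ and $a_x(s\xi),a_x(-s'\xi)\in U$, then (2.1) shows that $x$ is their median with weights $(s',s)/(s+s')$. Hence

$$\frac{\rho(x,a_x(s\xi))}{s}=\frac{\rho(x,a_x(-s'\xi))}{s'}=\frac{\rho(a_x(s\xi),a_x(-s'\xi))}{s+s'}. \tag{6.2}$$

The common value $N_x(\xi)$ is independent of $s$ and $s'$. It satisfies $N_x(s\xi)=|s|N_x(\xi)$ and $\rho(x,a)=N_x(\ell(x,a))$.

*Continuity.* Fix $x$, and choose $b_1,\dots,b_n\in U$ such that the vectors $\ell(x,b_i)$ form a basis of $V$. The partial derivative $D_1\ell(x,x)=-D_2\ell(x,x)$ is invertible. For $(s,a)$ near $(0,x)$, the equation $\ell(y,a)=s\,\ell(y,b_i)$ thus has a smooth solution $y=y_i(s,a)$ with $y_i(0,a)=a$.

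This solution satisfies $\rho(y,a)=|s|\rho(y,b_i)$. For $|s|\le\frac12$, the triangle inequality gives $\rho(y,a)\le\rho(a,b_i)$, and so

$$\rho(x,y)\le2\rho(x,a)+\rho(x,b_i).$$

The map $(s_1,\dots,s_n)\mapsto y_n(s_n,\dots,y_1(s_1,x)\dots)$ has invertible derivative at $0$. Hence $\rho(x,\cdot)$ is bounded on a neighborhood of $x$. By (6.2) with a fixed small $s$, the numbers $N_y(\xi)$ are bounded for $y$ near $x$ and $\|\xi\|\le1$. It follows that $\rho$ is continuous. Another use of (6.2) shows that $N_y(\xi)$ is jointly continuous.

*The parallelogram law.* Since $\ell(a_x(s\xi),a_x(s\eta))=s(\eta-\xi)+O(s^2)$, we have

$$\rho(a_x(s\xi),a_x(s\eta))=sN_x(\eta-\xi)+o(s)\qquad(s\to0^+).$$

Apply Lemma 4.2 to the images under $f$ of the star with center $x$ and leaves $a_x(s\xi)$, $a_x(-s\xi)$, $a_x(s\eta)$. Place the lift of the center at the origin. By (6.2), the first two leaves lift to opposite vectors. The parallelogram law in Hilbert space then gives, as $s\to0$,

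$$N_x(\eta-\xi)^2+N_x(\eta+\xi)^2\le2N_x(\xi)^2+2N_x(\eta)^2.$$

Replacing $(\xi,\eta)$ by $(\eta-\xi,\eta+\xi)$ gives the reverse inequality. The continuous function $h_x=N_x^2$ is therefore a quadratic form.

*Smoothness.* Choose finitely many $a_i\in U$ such that evaluation at the vectors $\ell(x,a_i)$ gives coordinates on the space of quadratic forms. The same is true at all $y$ near $x$. The coordinates

$$h_y(\ell(y,a_i))=h_{a_i}(\ell(a_i,y))$$

are smooth in $y$, so $h_y$ is smooth. □

**Proposition 6.2.** *If $V$ is the Albert algebra, $t=1/2$ and $U$ is connected, then $f$ is constant.*

*Proof.* Here $\ell(x,a)=x^{-1}\#a-e=\exp_x^{-1}a$, and we regard $h$ as a symmetric tensor on $U$. By (6.1), a smooth curve has the same length for the distance $(d^2+\rho^2)^{1/2}$ as for the Riemannian metric $g+h$.

Along a short $g$-geodesic $\gamma$,

$$\rho^2(\gamma(s),\gamma(s'))=(s-s')^2h_{\gamma(s)}(\dot\gamma(s)).$$

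The symmetry of $\rho$ shows that $h_{\gamma(s)}(\dot\gamma(s))$ is constant. So $\gamma$ is a constant-speed shortest path for $g+h$. The two metrics thus have the same parameterized geodesics, and hence the same Levi-Civita connection. It follows that $h$ is parallel.

Suppose that $h$ is not a constant multiple of $g$. Its eigenspaces then give a nontrivial parallel orthogonal splitting $TU=T_1\oplus T_2$, and we may assume $\dim T_1\ge14$. For $\xi\in T_1$ and $\eta\in T_2$ we have $k_x(\xi,\eta)=0$. By (5.1) and Lemma 5.2, $\xi$ and $\eta$ have a common Jordan frame.

If some $\eta\in T_2$ were not a multiple of $e$, it would have a simple eigenvalue, with primitive spectral idempotent $c$. Every frame diagonalizing $\eta$ contains $c$. So $T_1$ would lie in $\mathbb Rc\oplus\ker L(c)$, which has dimension $11$. Hence $T_2=\mathbb Re$ at every point.

However, $\frac12\operatorname{tr}\exp_x(s\xi)=\frac12|e+s\xi|_x^2$. The function $\frac12\operatorname{tr}$ therefore has gradient $e$ and Hessian $g$. Thus $\nabla_\xi e=\xi$, and the line field $\mathbb Re$ is not parallel. This contradiction proves that $h=\kappa g$ for a constant $\kappa\ge0$.

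Now $\rho=\sqrt\kappa\,d$ on $U$. If $\kappa>0$, every ball in $U$ has distortion $1$, contrary to Theorem 2.2. Hence $\rho=0$. □

**Proposition 6.3.** *If $V$ is simple of rank at least two, $t\ne1/2$ and $U=\Omega$, then $f$ is constant.*

*Proof.* We have $\ell(x,\lambda a)+e=\lambda^{1-t}(\ell(x,a)+e)$, so (6.1) gives

$$\lim_{\lambda\to\infty}\lambda^{2t-2}\rho^2(x,\lambda a)=h_x(\ell(x,a)+e).$$

By the triangle inequality, this limit does not depend on $x$. Taking $x=e$ shows that it equals $h_e(a^{1-t})$.

For $y,v\in\Omega$, put $x=y^{-2}$ and choose $a$ with $a^{(1-t)/t}=P(y)v^{1/t}$. Then

$$h_{y^{-2}}(P(y)v)=h_e\big((P(y)v^{1/t})^t\big).$$

The left side is a quadratic form in $v$. Let $y$ tend to a primitive idempotent $c$. Since $P(c)z=\langle c,z\rangle c$, the right side tends to $h_e(c)\langle c,v^{1/t}\rangle^{2t}$. As a pointwise limit of quadratic forms, this function agrees with a quadratic form on $\Omega$, and by continuity on $\overline\Omega$.

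Extend $c=c_1$ to a Jordan frame and choose $\xi\in V_{12}$ with $\langle\xi,\xi\rangle=2$. The elements $p_\pm=\frac12(c_1+c_2\pm\xi)$ are orthogonal idempotents with $\langle c,p_\pm\rangle=\frac12$. Taking $v=p_++sp_-$ shows that

$$h_e(c)(1+s^{1/t})^{2t}$$

is a polynomial of degree at most two in $s\ge0$. But $(1+s^{1/t})^{2t}=1+2ts^{1/t}+o(s^{1/t})$ as $s\to0$, and $1/t\notin\{1,2\}$. Hence $h_e(c)=0$.

Primitive idempotents span $V$ and $h_e$ is positive semidefinite, so $h_e=0$. By (6.1), $f(a)=f(e)$ for all $a$. □

*Proof of Theorem 2.1.* The negative assertions are Propositions 6.2 and 6.3.

In rank one, (2.1) reads $x^{1-t}=\sum_jw_ja_j^{1-t}$. So we may send $x$ to the Dirac mass at $x^{1-t}$.

In case (2) we use the map (5.2). It transforms (2.1) into the equation $S=\sum_jw_j(S^{1/2}S_jS^{1/2})^{1/2}$ for the covariance matrices. By [1, Theorem 6.1], the positive definite solution of this equation is the covariance of the barycenter of the measures $\mathcal N(0,S_j)$ on $\mathbb R^n$, and that barycenter is centered Gaussian. It is also a barycenter in $\mathcal P_2$, because orthogonal projection of $H$ onto $\mathbb R^n$ does not increase $d_W$. □

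## 7. Conclusion

Among irreducible symmetric cones of rank at least two, the medians $W_t$ can be represented faithfully as Wasserstein barycenters over a Hilbert space precisely when $t=1/2$ and the cone is not exceptional. On the exceptional cone, fidelity defines a Riemannian distance of nonnegative curvature. Away from the ray through the identity, triality prevents that curvature from being a sum of squares, and this forces a distortion of exact order $r^2$.

In particular, the whole exceptional cone satisfies $\operatorname{dis}\Omega>1$. It therefore cannot be approximated arbitrarily well by Bures–Wasserstein cones of matrices, whatever their size. On the other hand, the Araki–Yamagami inequality $\||A|-|B|\|_{\mathrm{HS}}\le\sqrt2\|A-B\|_{\mathrm{HS}}$ [3], the matrix formula $d(A,B)=\min_{O\text{ orthogonal}}\|A^{1/2}-OB^{1/2}\|_{\mathrm{HS}}$ [6] and (3.2) give

$$d(a,b)\le\|a^{1/2}-b^{1/2}\|\le\sqrt2\,d(a,b).$$

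Thus $1<\operatorname{dis}\Omega\le\sqrt2$. Our argument does not give a numerical lower bound, and we leave open the following question.

*What is the exact Wasserstein distortion of the exceptional cone?*
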